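# Safe screening for the Fine-Gray competing risks model when the pilot estimator does not exist

Claude

*Autonomous unpublished manuscript*

The PSH-SAFE rule for the adaptive Lasso weights each feature by an unpenalized Fine-Gray estimate, which does not exist once the covariates can interpolate the data. This article determines what the rule computes instead. For every design of full row rank with untied failures of interest, Newton-Raphson with a pseudo-inverse and step halving diverges along a minimum norm regression of ranks. These ranks treat censored subjects as failures, and the censoring weights disappear. A vanishing ridge penalty gives a second weight-free direction. For independent Gaussian covariates and uncensored data, we find when the two directions are exactly equal: with an explicit positive limiting probability for $p/n\to\gamma>1$ (no signal or competing risk), and beyond sharp thresholds of order $n\sqrt{\log n}$ (signal only) and $n\log n$ (competing risks). We then allow independent censoring and take finitely many relevant covariates, $p\gg n^2$ and $\log p=o(n)$. If the pilot detects some true feature, the rule at a fixed fraction of the largest penalty removes all noise features when $\log p$ is below an explicit multiple of $\sqrt n$, and fails to do so above it. For small fixed effects, the timing of competing events can turn either pilot in any direction among the relevant covariates, so that true features are eliminated under a correct model. A third, closed-form pilot has no such defect in this setting.

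**KEYWORDS**
adaptive Lasso, competing risks, monotone likelihood, rank regression, safe feature screening, support vector proliferation

## 1 | INTRODUCTION

Safe feature elimination[1] discards features that are certain to have zero coefficients in a Lasso-type solution. Wang et al[2] developed such a rule, PSH-SAFE, for the proportional subdistribution hazards (PSH) model of Fine and Gray.[3] Their screening experiments all use the adaptive Lasso,[4] whose pilot estimator they define as the maximizer of the unpenalized pseudo-likelihood. In each experiment the dimension $p$ exceeds the sample size $n$, and for covariates in general position there is then no maximizer. An algorithm still returns a long vector, and its direction decides which features are eliminated. We ask what this direction is, and which features it lets through.

Earlier work establishes nonexistence for the Cox model. Zhang et al[5] locate its phase transition, and Liu et al[6] show that interpolation requires unbounded parameters. In classification, ridge and gradient descent paths approach the maximum margin direction,[7-9] and margin formulations of survival ranking are also known.[10] Natural gradient flow instead leads to least squares on the class labels.[11] For Gaussian features, the maximum margin classifier equals least squares beyond the threshold $p=2n\log n$, and with probability tending to one does not when $p$ is proportional to $n$.[12,13] This equality is called support vector proliferation. On the screening side, the closest methods use minimum norm least squares,[14] marginal pilots,[15] or rank correlations for competing risks.[16] It is also known that the adaptive Lasso can lose a feature whose marginal pilot vanishes.[17] We know of no earlier explicit description of the divergent Cox or Fine-Gray estimator.

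We give such a description and draw three consequences for independent Gaussian covariates. First, support vector proliferation behaves differently for uncensored survival data: it has three regimes, one of them at proportional dimension. Second, with finitely many relevant covariates, adaptive PSH-SAFE has a sharp capacity of order $\log p\asymp\sqrt n$. Third, the divergent estimator loses the protection that censoring weights are meant to provide, even if censoring is independent of everything else. We also give a pilot that restores it.

Section 2 treats fixed designs. Section 3 gives the asymptotic results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 | PILOT ESTIMATORS FOR THE INTERPOLATING PROPORTIONAL SUBDISTRIBUTION HAZARDS MODEL

### 2.1 | Preliminaries

Subject $j$ has failure time $T_j$, cause $\varepsilon_j\in\{1,2\}$, censoring time $C_j$ and observed time $y_j=\min(T_j,C_j)$. The matrix $X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$. By a *failure* we mean an observed failure from cause 1. We assume that the failure times $t_1<\dots<t_f$ are distinct, and label the corresponding subjects $1,\dots,f$.

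The risk set $R_i$ contains the subjects with $y_j\ge t_i$ and all subjects with an observed competing event. With $\eta=X\beta$, the pseudo log-partial likelihood is

$$l(\beta)=-\sum_{i=1}^f\log\Big\{1+\sum_{j\in R_i\setminus\{i\}}\omega_{ij}e^{\eta_j-\eta_i}\Big\}.\tag{1}$$

The usual weights are $\omega_{ij}=1$ if $y_j\ge t_i$ and $\omega_{ij}=\hat G(t_i)/\hat G(y_j)$ otherwise, where $\hat G$ is the Kaplan-Meier estimate of the censoring survival function. In this section, any positive weights are allowed.

Given a pilot $\tilde\beta$, the adaptive Lasso maximizes $l(\beta)-\lambda\sum_k|\beta_k|/|\tilde\beta_k|$. Theorem 2 of Reference 2 states that coefficient $k$ is zero, and can be eliminated, when

$$\lambda>\Lambda_k:=|\tilde\beta_k|\tau_k,\qquad \tau_k=\max\Big\{\sum_{i=1}^f\big(x_{ik}-\min_{j\in R_i}x_{jk}\big),\ \sum_{i=1}^f\big(\max_{j\in R_i}x_{jk}-x_{ik}\big)\Big\}.\tag{2}$$

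Zero is a solution exactly when $\lambda\ge\lambda_{\max}:=\max_k|\tilde\beta_k\,\partial_kl(0)|$. For $p>n$, Reference 2 searches the range $[0.05\lambda_{\max},\lambda_{\max}]$. At a given ratio $\lambda/\lambda_{\max}$, only the direction of the pilot matters.

Let $\mathcal V$ be the space of vectors in $\mathbb R^n$ that vanish outside $R_1$ and sum to zero, and let $\Pi$ be the orthogonal projection onto it. Put $X_c=\Pi X$, and regard $K=X_cX_c^T$ as an operator on $\mathcal V$. Our only design condition is:

**(R)** $f\ge1$, $|R_1|\ge2$, and $X_c$ has rank $|R_1|-1$.

The rank requirement holds whenever $X$ has full row rank. Finally, define the rank of subject $j$ by

$$d_j=\#\{i:\ j\in R_i\setminus\{i\}\}.$$

For a failure or a censored subject, $d_j$ counts the preceding failures. For a subject with an observed competing event, $d_j=f$.

### 2.2 | Limits of the Newton-Raphson and ridge pilots

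A superscript $+$ denotes the Moore-Penrose inverse.

**Theorem 1** (Newton-Raphson pilot). *Assume (R) and fix $a\in(0,1/2]$. Starting from $\beta^{(0)}=0$, let*

$$\beta^{(t+1)}=\beta^{(t)}+h_t\Delta_t,\qquad \Delta_t=\{-\nabla^2l(\beta^{(t)})\}^+\nabla l(\beta^{(t)}),$$

*where $h_t$ is the largest $h\in\{1,1/2,1/4,\dots\}$ that increases $l$ by at least $ah\nabla l(\beta^{(t)})^T\Delta_t$. Then $h_t=1$ eventually, $l(\beta^{(t)})$ tends to its unattained supremum $0$, and $\beta^{(t)}-t\beta^N$ converges to a finite limit, where*

$$\beta^N=-X_c^+d.\tag{3}$$

Thus the algorithm ends up performing minimum norm least squares on ranks. The direction $\beta^N$ does not involve the weights, and a censored subject receives the same response as the next failure.

For the ridge pilot, define

$$\beta^R=\arg\min\big\{\|\beta\|:\ (X\beta)_{d_j}-(X\beta)_j\ge1\ \text{ for all } j\in R_1\setminus\{1\}\big\}.\tag{4}$$

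We also introduce a *failure-rank pilot*,

$$\beta^F=X_c^+\phi,\qquad \phi_j=f+1-j\ \ (j\le f),\qquad \phi_j=0\ \ (j>f).\tag{5}$$

It is feasible in (4), so $l(t\beta^F)\to0$ as well. It equals $\beta^N$ when there is no censoring.

Associate with the three pilots the score vectors $\eta^N=-\Pi d$, $\eta^F=\Pi\phi$ and $\eta^R\in\mathcal V$, where

$$\eta^R_j=c-d_j\ \ (j\le f),\qquad \eta^R_j=\min(0,c-d_j)\ \ (j\in R_1,\ j>f),$$

and $c$ is the unique number that makes these entries sum to zero.

**Theorem 2** (Ridge pilot). *Assume (R).*

*(a) As $\theta\downarrow0$, the maximizer of $l(\beta)-\theta\|\beta\|^2$ converges in direction to $\beta^R$. So does gradient ascent on $l$ with a sufficiently small constant step.*

*(b) Let $\nu=K^{-1}\eta^N$. Then $\beta^R=\beta^N$ if and only if*

$$\sum_{j\in R_i}\nu_j\le0\ \ (2\le i\le f),\qquad \nu_j\le0\ \ (j\in R_1,\ j>f).\tag{6}$$

*(c) Suppose that $\zeta:=\|\kappa K^{-1}-I\|\le1/2$ in operator norm for some $\kappa>0$. Then each of the three pilots, with its score vector $\eta$, satisfies $\kappa\beta=X^T(\eta+e)$ for some $e$ with $\|e\|\le4\zeta\|\eta\|$.*

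Part (a) adapts known arguments,[7,9] and (b) is the analogue of the dual criterion for support vector machines.[12,13] Part (c) shows that, for nearly orthogonal rows of similar length, each pilot is approximately a vector of marginal linear rank statistics.

## 3 | ASYMPTOTIC STUDIES

### 3.1 | Settings

Let $T^1=T$ if $\varepsilon=1$ and $T^1=\infty$ otherwise. Put $J(t)=\Pr\{T^1\le\min(t,C)\}$ and $\pi=\lim_{t\to\infty}J(t)$. We use the Kaplan-Meier weights and the following model.

**(M)** Subjects are independent and identically distributed, with covariate vector $\mathsf X\sim N(0,I_p)$.

1. For a fixed $s$, the law of $(T,\varepsilon,\mathsf X_1,\dots,\mathsf X_s)$ does not depend on $n$. The other covariates, called *noise features*, are independent of this vector.
2. The PSH model holds: $\Pr(T^1>t\mid\mathsf X)=\exp\{-H_0(t)e^{\beta_0^T\mathsf X}\}$, where $H_0$ is continuous, $H_0(0)=0$ and $H_0(t)>0$ for $t>0$.
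3. The censoring time $C\in(0,\infty]$ has a fixed law with no finite atom and is independent of $(T,\varepsilon,\mathsf X)$. Moreover, $\Pr(C\le t)=O\{J(t)\}$ as $t\downarrow0$.

As usual in the Fine-Gray model, the competing event time may depend on the relevant covariates in any way.

Let $U=\pi$ for an observed competing event and $U=J(y)$ otherwise. The population versions of $\eta_j/n$ are the following scores $\psi$. In each row, $c$ is chosen so that $E\psi=0$.

| Pilot | Failure | Censored or competing event |
|---|---|---|
| $\beta^N$ | $c-U$ | $c-U$ |
| $\beta^R$ | $c-U$ | $\min(0,c-U)$ |
| $\beta^F$ | $c-U$ | $c-\pi$ |

For the pilot under discussion, write $m=E(\mathsf X\psi)$ and $\sigma^2=E\psi^2>0$. Both $m$ and $\beta_0$ vanish beyond coordinate $s$, and we identify them with vectors in $\mathbb R^s$. The standard normal distribution function is $\Phi$.

### 3.2 | Results on exact agreement of the two pilots

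The equality $\beta^R=\beta^N$ means that every constraint in (4) is active. In particular, the maximum margin risk scores of the failures are then exactly equally spaced.

**Theorem 3** (Thresholds for exact agreement). *Assume (M), and let $P_n=\Pr(\beta^R=\beta^N)$. In (a) to (c), assume that there is no censoring.*

*(a) If $\pi=1$, $\beta_0=0$ and $p/n\to\gamma\in(1,\infty)$, then*

$$P_n\to\exp\Big\{-2\sum_{k=1}^\infty\frac1k\,\Phi\big(-\sqrt{3(\gamma-1)k}\big)\Big\}.\tag{7}$$

*(b) Let $\pi=1$, $\beta_0\ne0$ and $\rho=\operatorname{corr}(\beta_0^T\mathsf X,-U)>0$. Suppose that $p/(n\sqrt{\log n})\to\kappa\in(0,\infty]$. Then $P_n\to1$ if $\kappa>\rho\sqrt{2/3}$, and $P_n\to0$ if $\kappa<\rho\sqrt{2/3}$.*

*(c) Let $\pi<1$, with any $\beta_0$. Suppose that $p/(n\log n)\to\kappa\in(0,\infty]$. Then $P_n\to1$ if $\kappa>8/(3\pi)-2$, and $P_n\to0$ if $\kappa<8/(3\pi)-2$.*

*(d) If $\Pr(C\le t)>0$ for all $t>0$ and $p/n\to\infty$, then $P_n\to0$.*

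The limit (7) is about $0.91$ at $p=2n$ and $0.997$ at $p=4n$. In classification the corresponding limit is zero for every $\gamma$.[13] The difference comes from (6). Failures impose sign conditions on partial sums, which behave like a random walk with positive drift. Competing events impose conditions on individual coordinates, and this brings back the factor $\log n$.

### 3.3 | Results on screening efficiency

As in Reference 2, the *screen ratio* is the proportion of features retained.

**Theorem 4** (Screening law). *Assume (M), $p/n^2\to\infty$ and $\log p=o(n)$. Let $\tilde\beta$ be any of $\beta^N,\beta^R,\beta^F$, multiplied by $p/n^2$.*

*(a) For $k\le s$, we have $\tilde\beta_k=m_k+O_P(n^{-1/2})$ and $\tau_k=\{1+o_P(1)\}\,\pi n\sqrt{2\log n}$.*

*(b) At $\lambda=x\pi\sigma\sqrt{2n\log n}$, with $x>0$ fixed, the screen ratio tends to $2\Phi(-x)$ in probability.*

*(c) The penalty needed to eliminate all noise features is*

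$$\max_{k>s}\Lambda_k=\{1+o_P(1)\}\,\pi\sigma\sqrt n\,\log(np).$$

*(d) In probability, $\lambda_{\max}/n\to\ell:=\max_{k\le s}|m_kw_k|$, where*

$$w=\int\{E(\mathsf X\mid T^1=t)-E(\mathsf X\mid T^1\ge t)\}\,dJ(t)$$

*is a positive multiple of $\beta_0$.*

*Consequently, let $\ell>0$ and $\lambda=r\lambda_{\max}$, with $r\in(0,1]$ fixed. With probability tending to one, the retained set equals $\{k\le s:m_k\neq0\}$ if*

$$\limsup\frac{\log p}{\sqrt n}<\frac{r\ell}{\pi\sigma},$$

*and contains a noise feature if $\liminf(\log p)/\sqrt n>r\ell/(\pi\sigma)$.*

The scale $\sqrt n$ is due to the rule, since the pilot itself is uniformly $o_P(1)$ on noise features throughout $\log p=o(n)$. A single large entry that stays in most risk sets inflates $\tau_k$. Among $p$ noise features, some combine such an entry with a large pilot value.

### 3.4 | Results on the retained features

It remains to compare $m$ with $\beta_0$.

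**Theorem 5** (Target of the pilot). *Assume (M).*

*(a) For $\beta^F$, the vector $m$ is always a positive multiple of $\beta_0$.*

*(b) The same holds for $\beta^N$ and $\beta^R$ if there is no censoring, if there is no competing risk, or if $T$ is independent of $\mathsf X$ given $\varepsilon=2$.*

*(c) Fix $s$, a bounded and strictly increasing $H_0$, a censoring law with $\Pr(C<\infty)>0$, and either $\beta^N$ or $\beta^R$. There is $r_0>0$ such that, for all $\beta_0,m^*\in\mathbb R^s$ of norm at most $r_0$, some conditional law of the competing event time gives $m=m^*$.*

In (c), the cumulative incidence of cause 1 is unchanged and the censoring model is correct. The distortion arises because an early competing event earns the rank $f$, whereas a later one may be censored and earn a smaller rank. The weights compensate for this in (1), but they are absent from (3) and (4).

Theorems 4 and 5, with the monotonicity of (2) in $\lambda$, give the following conclusion.

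**Corollary 1.** *Assume (M), $\beta_0\ne0$, $p/n^2\to\infty$ and $\log p=o(\sqrt n)$.*

*(a) With the pilot $\beta^F$, with probability tending to one, PSH-SAFE retains exactly the support of $\beta_0$ for all $\lambda\in[0.05\lambda_{\max},\lambda_{\max}]$.*

*(b) In the setting of Theorem 5(c), let $\|\beta_0\|\le r_0$, and let $S\subseteq\{1,\dots,s\}$ be any set that meets the support of $\beta_0$. For some law of the competing event time, with probability tending to one, the chosen pilot makes PSH-SAFE retain exactly $S$ throughout that range.*

In (b), every true feature outside $S$ is therefore missing from every adaptive Lasso fit in the range.

## 4 | DISCUSSION

Our results leave the safety theorem of Reference 2 intact. They concern the adaptive Lasso problem that it protects, which for an interpolating design depends on how the pilot diverges. Under (M), the two standard choices can be distorted by the timing of competing events. Eliminating a true feature at a fixed $\lambda/\lambda_{\max}$ requires the exact cancellation $m_k=0$, but a wrong pilot sign or a retained null feature does not. The pilot (5) avoids all three and costs one linear solve of order $n$.

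The simulations of Reference 2 take the cause 2 coefficients to be the negatives of the cause 1 coefficients. The outcome then depends on a single index, so the rotation in Theorem 5(c) cannot appear there.

Theorems 1 and 2 hold for every design satisfying (R). Section 3 is restricted to independent Gaussian covariates and fixed $s$, and its screening results need $p\gg n^2$. With correlated covariates, Theorem 2(c) suggests that $\beta^F$ can share the weaknesses of marginal screening. We have not treated tied failures or coordinate descent, examined any particular software, or run simulations.

## REFERENCES

1. El Ghaoui L, Viallon V, Rabbani T. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.
2. Wang H, Shen Z, Tan Z, Zhang Z, Li G. Fast Lasso-type safe screening for Fine-Gray competing risks model with ultrahigh dimensional covariates. *Stat Med*. 2022;41(24):4941-4960.
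3. Fine JP, Gray RJ. A proportional hazards model for the subdistribution of a competing risk. *J Am Stat Assoc*. 1999;94:496-509.
4. Zou H. The adaptive lasso and its oracle properties. *J Am Stat Assoc*. 2006;101:1418-1429.
5. Zhang X, Zhou H, Ye H. A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
6. Liu Y, Cai J, Li D. Understanding over-parametrization in survival models through interpolation. arXiv:2512.12463.
7. Rosset S, Zhu J, Hastie T. Margin maximizing loss functions. *Adv Neural Inf Process Syst*. 2003;16.
8. Soudry D, Hoffer E, Nacson MS, Gunasekar S, Srebro N. The implicit bias of gradient descent on separable data. *J Mach Learn Res*. 2018;19(70):1-57.
9. Ji Z, Dudík M, Schapire RE, Telgarsky M. Gradient descent follows the regularization path for general losses. Conference on Learning Theory; 2020.
10. Van Belle V, Pelckmans K, Suykens JAK, Van Huffel S. Learning transformation models for ranking and survival analysis. *J Mach Learn Res*. 2011;12:819-862.
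11. Kerekes A, Mészáros A, Huszár F. Depth without the magic: inductive bias of natural gradient descent. arXiv preprint; 2021.
12. Hsu D, Muthukumar V, Xu J. On the proliferation of support vectors in high dimensions. AISTATS; 2021.
13. Ardeshir N, Sanford C, Hsu D. Support vector machines and linear regression coincide with very high-dimensional features. *Adv Neural Inf Process Syst*. 2021;34.
14. Wang X, Leng C. High dimensional ordinary least squares projection for screening variables. *J R Stat Soc Ser B*. 2016;78:589-611.
15. Huang J, Ma S, Zhang CH. Adaptive Lasso for sparse high-dimensional regression models. *Stat Sin*. 2008;18:1603-1618.
16. Chen X, Li C, Zhang T, Gao Z. On correlation rank screening for ultra-high dimensional competing risks data. *J Appl Stat*. 2022;49:1848-1864.
17. Ghosh S, Gupta S, Ghosh S. L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.
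18. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*. Vol 1. North-Holland; 2001:317-366.
19. Muirhead RJ. *Aspects of Multivariate Statistical Theory*. Wiley; 1982.
20. Feller W. *An Introduction to Probability Theory and Its Applications*. Vol 2. 2nd ed. Wiley; 1971.

## APPENDIX A. PROOF OF THEOREM 1

**Tree coordinates.** Join each $j\in R_1\setminus\{1\}$ to failure number $d_j$. This gives a tree rooted at subject 1, in which $j$ has depth $d_j$ and the subtree of failure $i$ is $R_i$. The same reduction of constraints appears in Reference 5.

Define $g=D\eta$ by $g_j=\eta_{d_j}-\eta_j$. The map $D$ vanishes on $\mathcal V^\perp$, is a bijection from $\mathcal V$ onto $\mathbb R^{|R_1|-1}$, and satisfies $Dd=-\mathbf 1$. By (R), $A=DX$ has full row rank and $A^+D\eta=X_c^+\eta$.

For $i\le d_j$, we have $\eta_i-\eta_j=a_{ij}^Tg$, where $a_{ij}$ is the indicator vector of the path $\{i+1,\dots,d_j\}\cup\{j\}$. Hence $-l(\beta)=L(A\beta)$, with

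$$L(g)=\sum_i\log N_i,\qquad N_i=1+\sum_{j:d_j\ge i}\omega_{ij}e^{-a_{ij}^Tg}.$$

Put $u_{ij}=\omega_{ij}e^{-a_{ij}^Tg}/N_i$, $b^{(i)}=\sum_ju_{ij}a_{ij}$ and $M=\sum_{i,j}u_{ij}a_{ij}a_{ij}^T$. Then

$$b:=-\nabla L=\sum_ib^{(i)},\qquad H:=\nabla^2L=M-\sum_ib^{(i)}b^{(i)T}.$$

Since $\sum_ju_{ij}=1-1/N_i$ and $N_i\le e^L$, the Cauchy-Schwarz inequality gives

$$e^{-L}M\preceq H\preceq M.\tag{A1}$$

The vectors $a_{d_j,j}$ are the coordinate vectors, so $H$ is invertible. As $(A^THA)^+A^T=A^+H^{-1}$, we have $\beta^{(t)}=A^+g^{(t)}$, where $g^{(t)}$ is the same Newton iteration applied to $L$.

**The Newton direction.** Let $q_j=\omega_{d_j,j}e^{-g_j}$ and $Q=\sum_jq_j$. We work on the set $\{L\le L(0)\}$, which contains all iterates. Positive constants $c_1,C_1$ depend only on the outcomes and weights and may change between lines.

On this set $Q\le e^L-1$ is bounded. Each term $\omega_{ij}e^{-a_{ij}^Tg}$ is a constant times the product of the $q$'s along its path. Separating paths of length one from longer paths gives $N_i=1+O(Q)$, $L=Q\{1+O(Q)\}$ and

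$$b_j=q_j\{1+O(Q)\},\qquad H_{jj}=q_j\{1+O(Q)\},\qquad H_{jk}=O(q_jq_k)\ \ (j\ne k).\tag{A2}$$

We also have $c_1Q\le L\le C_1Q$, $b_j\ge c_1q_j$ and, by (A1), $H\succeq c_1\operatorname{diag}(q)$.

Let $\xi=H^{-1}b$. Then

$$c_1\sum_jq_j\xi_j^2\le b^T\xi\le C_1\sum_jq_j|\xi_j|\le C_1\Big(Q\sum_jq_j\xi_j^2\Big)^{1/2},$$

so $\sum_jq_j|\xi_j|=O(Q)$. Row $j$ of $H\xi=b$ and (A2) give $H_{jj}(\xi_j-1)=O(q_jQ)$. Therefore

$$\xi=\mathbf 1+O(Q).\tag{A3}$$

**The step sizes.** Since $\xi$ is bounded, each $u_{ij}$ changes by a bounded factor along $g+h\xi$, $0\le h\le1$. By (A1), the second derivative of $L$ along this segment is at most $C_1\xi^TH\xi=C_1b^T\xi$. Hence $h_t$ is bounded away from zero. Moreover,

$$b^T\xi\ge\frac{(b^T\mathbf 1)^2}{\mathbf 1^TH\mathbf 1}\ge c_1Q\ge c_1L.$$

Thus $L$ and $Q$ tend to zero geometrically along the iteration.

As $Q\to0$, we have $L(g)\sim Q$, $b^T\xi\sim Q$ and $L(g+\xi)\sim e^{-1}Q$. Because $1-e^{-1}>a$, full steps are eventually accepted. By (A3), the vectors $g^{(t+1)}-g^{(t)}-\mathbf 1$ are then summable. Finally, $A^+\mathbf 1=\beta^N$. ∎

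## APPENDIX B. PROOF OF THEOREM 2

**(a)** Write $\mathcal L=-l$ and $\mu(\beta)=\min_j(A\beta)_j$. For $\mu(\beta)\ge0$,

$$c_1e^{-\mu(\beta)}\le\mathcal L(\beta)\le C_1e^{-\mu(\beta)},\tag{B1}$$

and $\mathcal L\to0$ forces $\mu\to\infty$. The unique unit vector maximizing $\mu$ is $\bar\beta=\beta^R/\|\beta^R\|$.

The ridge solution $\beta_\theta$ has $\mathcal L(\beta_\theta)\to0$ and $\mathcal L(\beta_\theta)\le\mathcal L(\|\beta_\theta\|\bar\beta)$. By (B1), $\mu(\beta_\theta)\ge\|\beta_\theta\|\mu(\bar\beta)-O(1)$. Hence $\beta_\theta/\|\beta_\theta\|\to\bar\beta$.

For gradient ascent we follow Reference 9. The function $\mathcal L$ is convex with bounded Hessian. For a small constant step, the iterates $\beta_t$ therefore satisfy $\mathcal L(\beta_t)\to0$, and their increments satisfy $\sum_t\|\Delta_t\|^2<\infty$. Fix $\zeta>0$. For large $t$, (B1) gives $\mathcal L\{(1+\zeta)\|\beta_t\|\bar\beta\}\le\mathcal L(\beta_t)$. By convexity,

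$$(1+\zeta)\Delta_t^T\bar\beta\ge\frac{\Delta_t^T\beta_t}{\|\beta_t\|}\ge\|\beta_{t+1}\|-\|\beta_t\|-\frac{\|\Delta_t\|^2}{2\|\beta_t\|}.$$

Summation gives $\liminf\beta_t^T\bar\beta/\|\beta_t\|\ge1/(1+\zeta)$. Now let $\zeta\downarrow0$.

**(b)** All constraints of (4) are active at $\beta^N=X^T\nu$. It is therefore optimal exactly when the unique $\alpha$ with $A^T\alpha=\beta^N$ is nonnegative. This $\alpha$ solves $D^T\alpha=\nu$, so $-\alpha_j$ is the sum of $\nu$ over the subtree of $j$. This is (6).

**(c)** We first show that $\eta^R$ minimizes $\|\eta\|^2$ on $\mathcal C=\{\eta\in\mathcal V:D\eta\ge\mathbf 1\}$. It is feasible, and its multipliers are again the negatives of its subtree sums.

For $j>f$, the multiplier $-\eta^R_j$ is nonnegative and vanishes if the constraint is slack. For a failure $i\ge2$, the constraint is active. If $c\le i-1$, all scores in $R_i$ are nonpositive. If $c>i-1$, all scores outside $R_i$ are nonnegative. In both cases $\sum_{j\in R_i}\eta_j^R\le0$, which proves optimality.

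Put $B=\kappa K^{-1}$. The vector $\eta^*=X_c\beta^R$ minimizes $\eta^TB\eta$ on $\mathcal C$, and $\kappa\beta^R=X^TB\eta^*$. With $h=\eta^*-\eta^R$, optimality in the two problems gives $h^TB\eta^*\le0\le h^T\eta^R$. Thus

$$(1-\zeta)\|h\|^2\le h^TBh\le h^T(I-B)\eta^R\le\zeta\|h\|\,\|\eta^R\|.$$

It follows that $\|h\|\le2\zeta\|\eta^R\|$ and $\|B\eta^*-\eta^R\|\le4\zeta\|\eta^R\|$. For the other two pilots, $\kappa\beta=X^TB\eta$ directly. ∎

## APPENDIX C. PROOF OF THEOREM 3

**Preliminary estimates.** Under (M), condition (R) holds with probability tending to one when $p\ge n$. Since $J(t_1)=O_P(1/n)$, the last condition of (M) shows that $O_P(1)$ subjects are censored before $t_1$.

The Dvoretzky-Kiefer-Wolfowitz inequality gives $\max_j|d_j/n-U_j|=O_P(n^{-1/2})$. The centering constants converge at the same rate, because their normalized defining equations have slope at least $f/n\to\pi$. Hence, for each pilot,

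$$n-|R_1|=O_P(1),\qquad\max_{j\in R_1}|\eta_j/n-\psi_j|=O_P(n^{-1/2}).\tag{C1}$$

The singular values of $X$ lie within $\sqrt n+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.[18] So, if $p/n\to\infty$,

$$\|pK^{-1}-I\|=O_P(\sqrt{n/p}).\tag{C2}$$

**A representation for (a) to (c).** Let $Z=X\beta_0/\|\beta_0\|$, or $Z=x_1$ if $\beta_0=0$. Put $z=\Pi Z$ and $v=\sqrt n\,\eta^N/\|\eta^N\|$. Rescale $\nu$ to be $K^{-1}v$, which does not affect (6). In all three cases let $\rho$ be the limit of $z^Tv/n$. Then $|\rho|<1$, because $Z_j$ is Gaussian and $U$ is bounded.

Without censoring, the tree depends only on the times $T^1_j$. Thus $K=W+zz^T$, where $W$ is a standard Wishart operator on $\mathcal V$ with $p-1$ degrees of freedom, independent of $Z$ and the tree. Split $\mathcal V$ into $\operatorname{span}(v,z)$ and its orthogonal complement. The two blocks of $\nu$ satisfy

$$\nu^{(1)}=(W_{11\cdot2}+zz^T)^{-1}v,\qquad\nu^{(2)}=-W_{22}^{-1}W_{21}\nu^{(1)},$$

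where $W_{11\cdot2}=W_{11}-W_{12}W_{22}^{-1}W_{21}$.

Put $N=p-n+2$. We use three standard facts from Section 3.2 of Reference 19:

- $W_{11\cdot2}$ is Wishart with $N$ degrees of freedom and is independent of $(W_{21},W_{22})$.
- Given $W_{22}$, the vector $W_{21}u$ is centered normal with covariance $\|u\|^2W_{22}$.
- For fixed $u\neq0$, the ratio $\|u\|^2/(u^TW_{22}^{-1}u)$ is $\chi^2_{N+1}$.

Together with rotation invariance, they allow us to write

$$\nu=\nu^{(1)}+\|\nu^{(1)}\|\,g^\perp/\chi.$$

Here $g\sim N(0,I_n)$, $\chi^2\sim\chi^2_{N+1}$ and $W_{11\cdot2}$ are independent of one another and of $Z$ and the tree. The vector $g^\perp$ is the projection of $g$ orthogonal to $\mathbf 1,v,z$.

Since $W_{11\cdot2}=N\{I+O_P(N^{-1/2})\}$, the vector $N\nu^{(1)}$ differs from $v-a_nz$ by a vector of norm $O_P(1)$, where $a_n=z^Tv/(N+\|z\|^2)$. Also $\|g-g^\perp\|=O_P(1)$. Both error vectors lie in $\operatorname{span}(\mathbf 1,v,z)$. As $|\rho|<1$, their entries are uniformly $O_P(\sqrt{\log n/n})$. Furthermore,

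$$\frac{\|N\nu^{(1)}\|}{\chi}=\sqrt{\frac n{p-n}}\,\{1+O_P(|a_n|+n^{-1/2})\}.$$

In (a), $a_n=O_P(n^{-1/2})$. In (b) and (c), $a_n=\{\rho+o_P(1)\}n/p$ and $n/p=O\{(\log n)^{-1/2}\}$. The largest entries of $|Z|$ and $|g|$ are $O_P(\sqrt{\log n})$. In all three cases, therefore,

$$N\nu_j=v_j-\rho\frac npZ_j+\sqrt{\frac n{p-n}}\,g_j+o_P(1)\quad\text{uniformly in }j.\tag{C3}$$

Below, bars denote averages over the first $k$ subjects. Note that $\sup_k|\bar g_k|=O_P(1)$.

**(a)** Here $\rho=0$ and $v_j=\sqrt3(1-2j/n)+o(1)$. Since $\nu$ sums to zero, (6) requires that its first $k$ entries have a nonnegative average for $k\le n/2$, and its last $k$ entries a nonpositive average for $k<n/2$.

By (C3), the forward averages of $N\nu$ are

$$\sqrt3(1-k/n)+\bar g_k/\sqrt{\gamma-1}+o_P(1),$$

uniformly in $k$. By the strong law, their minimum converges in distribution to

$$\min\Big\{\sqrt3/2,\ \inf_{k\ge1}\big(\sqrt3+\bar g_k/\sqrt{\gamma-1}\big)\Big\}.$$

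This variable has no atom at zero, since an infimum of zero would be attained at a finite $k$. The backward averages involve disjoint entries of $g$ and give an independent copy.

For a random walk $S_k$ with positive drift, the Sparre Andersen-Spitzer identity (Reference 20, Section XII.7) states that

$$\Pr(S_k>0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1}k^{-1}\Pr(S_k\le0)\Big\}.$$

Apply it to normal increments with mean $\sqrt3$ and variance $1/(\gamma-1)$, and square the result to obtain (7).

**(b)** The forward averages are now $\sqrt3(1-k/n)-\rho(n/p)\bar Z_k+o_P(1)$, and

$$|\bar Z_k|\le\min\{\max_j|Z_j|,\ \|Z\|/\sqrt k\}.$$

Suppose that $\rho\sqrt2/\kappa<\sqrt3$. For a small fixed $\zeta>0$, the first bound makes all averages with $k\le\zeta n$ positive with probability tending to one. The second does the same for $\zeta n<k\le n/2$. The backward averages are treated identically, so $P_n\to1$.

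For the converse, write $H_0(T_j)=\mathcal E_je^{-\|\beta_0\|Z_j}$, with $\mathcal E_j$ standard exponential and independent of $Z_j$. The last failure maximizes $\log\mathcal E_j-\|\beta_0\|Z_j$. We have $\max_j\log\mathcal E_j=O_P(\log\log n)$, while $\log\mathcal E_j=O_P(1)$ for the subject with the smallest $Z_j$. Comparing these two subjects shows that the last failure has $Z_n=-\{1+o_P(1)\}\sqrt{2\log n}$. Hence $N\nu_n\to-\sqrt3+\rho\sqrt2/\kappa$, which violates (6) when $\kappa<\rho\sqrt{2/3}$.

**(c)** The term in $Z$ in (C3) is now uniformly negligible. The variable $\pi-U$ has mean $\pi^2/2$ and second moment $\pi^3/3$. Thus every subject with a competing event has $v_j=-\vartheta+o_P(1)$, where $\vartheta=\{3\pi/(4-3\pi)\}^{1/2}$.

For $k\le f$, we have $\bar v_k\ge\bar v_f\to\vartheta(1-\pi)/\pi>0$. So the first group of conditions in (6) holds with probability tending to one. For the second group,

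$$\max_{j>f}N\nu_j\to-\vartheta+\sqrt{2/\kappa}.$$

The sign changes at $\kappa=2/\vartheta^2=8/(3\pi)-2$.

**(d)** Choose $t>0$ with $J(t)<EU/2$. Censoring before $t$ is observed with positive probability. By (C1), a positive proportion of subjects are therefore censored, belong to $R_1$, and have $\eta^N_j\ge n\,EU/4$.

If (6) held, these subjects would force $\|pK^{-1}\eta^N-\eta^N\|\ge c_1n^{3/2}$ for a constant $c_1>0$. By (C2), this norm is $o_P(n^{3/2})$. ∎

## APPENDIX D. PROOF OF THEOREM 4

As $\log p=o(n)$, we have $\max_k\|x_k\|=O_P(\sqrt n)$. Theorem 2(c) with $\kappa=p$, together with (C2) and $p/n^2\to\infty$, gives

$$\max_k|\tilde\beta_k-n^{-2}x_k^T\eta|=O_P(\sqrt{n/p})=o_P(n^{-1/2}).\tag{D1}$$

Fix $\zeta\in(0,1/3)$ and choose $t$ with $J(t)=(1-\zeta)\pi$. Let $f'$ count the failures up to $t$, so that $f'/n\to(1-\zeta)\pi$. The set $\mathcal B=\{j:T_j^1>t,\ C_j>t\}$ contains a positive limiting proportion of subjects and lies in $R_i$ for every $i\le f'$. All summands in (2) are nonnegative, so

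$$f'\max_{j\in\mathcal B}|x_{jk}|-\Big|\sum_{i\le f'}x_{ik}\Big|\ \le\ \tau_k\ \le\ f\max_j|x_{jk}|+\Big|\sum_{i\le f}x_{ik}\Big|.\tag{D2}$$

**(a)** The first claim follows from (C1), (D1) and the central limit theorem.

For fixed $k$, the sums in (D2) are $O_P(n)$. By (M), $\Pr(j\in\mathcal B\mid x_{jk}=x)$ is bounded away from zero on $\{x:\beta_{0k}x\le0\}$. Both maxima in (D2) are therefore $\{1+o_P(1)\}\sqrt{2\log n}$. Letting $\zeta\downarrow0$ proves the second claim, which also holds for each noise feature.

**(b)** Put $u=\eta/\|\eta\|$ and $G_k=u^Tx_k$. By (C1), $\|\eta\|/n^{3/2}\to\sigma$ and $\max_j|u_j|=O_P(n^{-1/2})$. By (D1),

$$\sqrt n\,\tilde\beta_k=\{\sigma+o_P(1)\}G_k+o_P(1)\quad\text{uniformly in }k.\tag{D3}$$

Given the outcomes, the pairs $(G_k,\tau_k)$ with $k>s$ are independent and identically distributed, and $G_k$ is standard normal. By the proof of (a) and Markov's inequality, $\tau_k/(\pi n\sqrt{2\log n})$ is within any fixed distance of one for all but a vanishing proportion of features. The law of large numbers for the $G_k$ finishes the proof.

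**(c)** Condition on the outcomes. Uniformly over noise features, the sums in (D2) are $O_P(\sqrt{n\log p})=o_P(n)$. All $|G_k|$ and $|x_{jk}|$ are uniformly $O_P\{\sqrt{\log(np)}\}$. The additive errors in (D2) and (D3) therefore contribute $o_P\{\sqrt n\log(np)\}$ to $\Lambda_k$.

For the upper bound, $(G_k,x_{jk})$ is a standard normal pair with correlation $u_j$. Hence $(G_k^2+x_{jk}^2)/2$ is stochastically at most $1+|u_j|$ times a standard exponential variable. A union bound gives

$$\max_{j,\ k>s}|G_kx_{jk}|\le\{1+o_P(1)\}\log(np).$$

For the lower bound, let $x_k'=x_k+(G_k'-G_k)u$, with new independent standard normal variables $G'_k$. Then $x_k'$ is standard normal and independent of $G_k$, and

$$\max_{j,\ k>s}|x'_{jk}-x_{jk}|=O_P(\sqrt{\log p/n})=o_P(1).$$

Set $b^2=(1-\zeta)\log(np)$. Since $p\ge n^2$ eventually and $\zeta<1/3$, we have $n\Phi(-b)\to0$. For large $n$,

$$\Pr\Big(G_k\ge b,\ \max_{j\in\mathcal B}x'_{jk}\ge b\Big)\ge\tfrac12|\mathcal B|\Phi(-b)^2.$$

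The right side, multiplied by $p-s$, is of order $(np)^\zeta/\log(np)$ and diverges. By independence, some noise feature has both properties with probability tending to one. For that feature, (D2) and (D3) give

$$\Lambda_k\ge\{(1-\zeta)^2+o_P(1)\}\,\pi\sigma\sqrt n\log(np).$$

Now let $\zeta\downarrow0$.

**(d)** Put $\omega_{ij}=0$ outside $R_i$, and $S_i=\sum_j\omega_{ij}\ge f-i+1$. The last $h$ failures contribute $x_k^T(\delta-\mu)$ to $\partial_kl(0)$, where $\delta$ is their indicator vector and $\mu_j=\sum_{i>f-h}\omega_{ij}/S_i$. Since $\omega_{ij}\le1$,

$$\|\mu\|^2\le2\sum_{f-h<i\le i'\le f}\ \sum_j\frac{\omega_{ij}\omega_{i'j}}{S_iS_{i'}}\le2\sum_{i>f-h}\frac{f-i+1}{S_i}\le2h.$$

Their contribution is therefore at most $\|x_k\|\sqrt{3h}$ in absolute value.

Taking $h=f$ gives $\max_k|\partial_kl(0)|=O_P(n)$. By (D3), noise features then contribute $o_P(n)$ to $\lambda_{\max}$.

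Now let $k\le s$. On $[0,t]$, the Kaplan-Meier estimate converges uniformly to the censoring survival function $G$, because $\Pr(y>t)>0$. Given $\mathsf X$, the limiting weight of a subject at time $t'\le t$ has mean $G(t')\Pr(T^1\ge t'\mid\mathsf X)$. By the uniform law of large numbers, the contribution of the first $f'$ failures to $\partial_kl(0)/n$ tends to the integral defining $w_k$, restricted to $[0,t]$. The other failures contribute at most $\sqrt{3\zeta\pi}+o_P(1)$. Letting $\zeta\downarrow0$ gives $\partial_kl(0)/n\to w_k$.

Finally, the law of $\mathsf X$ given $T^1=t'$ is its law given $T^1\ge t'$, tilted by $e^{\beta_0^T\mathsf X}$. For $\beta_0\ne0$, this strictly raises the mean along $\beta_0$ and leaves the orthogonal components centered. For $\beta_0=0$, it gives $w=0$. Hence $w$ is a positive multiple of $\beta_0$.

**The retained set.** By (d), $\lambda=\{r\ell+o_P(1)\}n$. By (a), for $k\le s$, $\Lambda_k$ is of order $n\sqrt{\log n}$ if $m_k\ne0$, and is $O_P(\sqrt{n\log n})$ if $m_k=0$. Part (c) settles the noise features. ∎

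## APPENDIX E. PROOF OF THEOREM 5

Write $T^1=H_0^{-1}(\mathcal Ee^{-\beta_0^T\mathsf X})$, where $\mathcal E$ is an independent standard exponential variable and the generalized inverse is infinite beyond the range of $H_0$. When $T^1=\infty$, a competing event occurs at a time $T^2$.

**(a) and (b).** For fixed $(T^2,C)$, each score is nonincreasing in $T^1$. Indeed, it equals $c-J(T^1)$ for a failure. It takes a constant value no larger than $c-J(C)$ when $C<T^1<\infty$. When $T^1=\infty$, it either keeps that value or drops to the competing event score.

For $\beta^F$, and for all pilots without censoring or without competing risks, the score does not involve $T^2$. In the remaining case of (b), we may take $T^2$ independent of $(\mathsf X,\mathcal E,C)$. In each case, $E(\psi\mid\mathsf X)=h(\beta_0^T\mathsf X)$ with $h$ nondecreasing.

On the event of a failure, which has positive probability, raising the index strictly lowers $J(T^1)$ almost surely. So $h$ is strictly increasing. For $\beta_0\neq0$, normality gives

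$$m=\frac{\operatorname{cov}\{\beta_0^T\mathsf X,\ h(\beta_0^T\mathsf X)\}}{\|\beta_0\|^2}\,\beta_0,$$

with a positive coefficient. For $\beta_0=0$, we have $m=0$.

**(c)** Here $\mathsf X$ denotes the first $s$ covariates. Choose $0<t_a<t_b$ with $\Pr(t_a\le C<t_b)>0$ and $\Pr(C>t_b)>0$. Since $H_0$ is strictly increasing, $J(t_b)<\pi$. Given $\mathsf X$ and $\varepsilon=2$, let $T^2=t_a$ with probability

$$\tfrac12+h_\theta(\mathsf X),\qquad h_\theta(\mathsf X)=\theta_0+\sum_{k=1}^s\theta_k\operatorname{sign}(\mathsf X_k),\qquad\|\theta\|_1\le\tfrac12,$$

and let $T^2=t_b$ otherwise. Neither $J$ nor $\pi$ depends on $\theta$.

Let $c$ and $m^0$ be the centering constant and the vector $m$ at $\theta=0$. We have $c<\pi$, since the score would have positive mean at $c=\pi$. Write $\psi_0(U)$ for the score of a subject who is not a failure, so that $\psi_0(U)$ is $c-U$ or $\min(0,c-U)$. Moving a competing event from $t_b$ to $t_a$ lowers its expected score by

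$$\Delta=E\big[\{\psi_0(J(C))-\psi_0(\pi)\}\,I(t_a\le C<t_b)\big]>0.$$

Let $q(\mathsf X)=\exp\{-H_0(\infty)e^{\beta_0^T\mathsf X}\}$ be the conditional probability of cause 2. Holding $c$ fixed,

$$E_\theta\left\{\binom1{\mathsf X}\psi\right\}=\binom0{m^0}-\Delta\,\Gamma\theta,\qquad\text{where}\quad\Gamma\theta=E\left\{\binom1{\mathsf X}q(\mathsf X)h_\theta(\mathsf X)\right\}.$$

At $\beta_0=0$, we have $m^0=0$, and $\Gamma$ is diagonal with positive entries. By dominated convergence and uniqueness of the centering constant, $J$, $c$, $\Delta$, $\Gamma$ and $m^0$ are continuous in $\beta_0$. Hence, if $\|\beta_0\|$ and $\|m^*\|$ are at most a sufficiently small $r_0$, the vector

$$\theta=\Delta^{-1}\Gamma^{-1}\binom0{m^0-m^*}$$

satisfies $\|\theta\|_1\le1/2$. For this $\theta$, the first coordinate gives $E_\theta\psi=0$, so $c$ is still the correct centering constant. The remaining coordinates give $m=m^*$. ∎
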